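\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Var}{Var}

\title{Radius allocation in spatial matching:\\ one estimate for both sides of the reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform divides a budget of service radius among $n$ supply nodes and then matches them to $n$ demand nodes, with all locations independent and uniform in $[0,1]^k$. For $k\ge2$, Ameen and Yu compared two bounded allocations that are ordered by majorization and satisfy a support separation condition. They proved that the more concentrated one has the larger expected maximum matching at small budgets, and the smaller one at large budgets. Their proof builds a different matching for each regime. We give a shorter proof in which both comparisons follow from a single estimate, obtained by weighting each edge by the reciprocal of the larger degree of its endpoints. The same weights yield their theorem on optimal allocations when the average normalized radius tends to zero and the total tends to infinity.
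\end{abstract}

\begingroup
\small
\tableofcontents
\endgroup

\section{Introduction}\label{sec:introduction}

A delivery drone or a ride-hailing vehicle can accept a request only if the trip is short enough. When range is drawn from a shared resource, such as energy, the operator must decide whether to give a long range to a few units or a moderate range to many. Ameen and Yu~\cite{AY26} study this decision with uniformly random locations and a budget on the sum of the service radii. In dimensions $k\ge2$, and for bounded allocations that are suitably separated, they show that the answer reverses as the budget grows.

The reversal reflects a change in what limits the matching. With short radii, the limit is the number of compatible pairs, which concentration increases. With long radii, it is the number of supply nodes that can serve anyone, which concentration decreases. The two effects are treated by unrelated constructions in~\cite{AY26}. This note asks: \emph{Can one matching estimate capture both?}

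We show that it can. Let $\lambda$ be $n$ times the volume of the largest service ball. Then
\begin{equation}\label{eq:informal}
  \frac{\E[\text{number of compatible pairs}]}{1+\sqrt\lambda+\lambda}
  \le \E[\text{maximum matching size}]
  \le \E[\text{number of compatible pairs}].
\end{equation}
For small $\lambda$, the two bounds nearly coincide. For large $\lambda$ and equal radii, there are about $n\lambda$ compatible pairs, so the lower bound is nearly $n$. These two observations, together with a short convexity argument, prove the reversal theorem. We also reprove the second theorem of~\cite{AY26}, which identifies an asymptotically optimal allocation in a very-sparse regime.

\subsection{Related literature}\label{sec:related}

\paragraph{Allocating range in spatial matching.}
Ameen, Sentenac and Yu~\cite{ASY26} place the budget on total service volume, and give conditions under which more uniform allocations perform better. The analysis of radius budgets, including both theorems below, is due to~\cite{AY26}. We know of no other proof of these theorems.

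\paragraph{Matchings from degree weights.}
Guruganesh and Lee~\cite[Section~2]{GL17} study bipartite graphs with independent edges. They spread a minimum vertex cover over the edges, and thereby reduce a matching bound to the conditional expectation of $1/\max\{\deg i,\deg j\}$ given an edge $ij$. Bruggmann and Zenklusen~\cite{BZ19} use weights of this form in an optimal monotone contention resolution scheme. We borrow this reduction. Those papers concern expected degrees at most one, whereas we apply it to a geometric graph and estimate the weights at every degree scale.

\paragraph{Majorization.}
Sums of convex functions are monotone under majorization, by the inequality of Hardy, Littlewood and P\'olya and of Karamata; see~\cite{MOA11}. We obtain a quantitative gap by applying it to a modified power function, and we include its usual short proof.

\subsection{Problem setup}\label{sec:model}

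We use the model of~\cite{AY26}. The dimension $k\ge1$ is fixed. Supply locations $s_1,\dots,s_n$ and demand locations $d_1,\dots,d_n$ are independent uniform points of $[0,1]^k$. An \emph{allocation} is a deterministic vector $\R=(r_1,\dots,r_n)\in[0,\infty)^n$ of normalized radii. The bipartite graph $G_n(\R)$ has an edge $ij$, and supply $i$ \emph{reaches} demand $j$, when
\[
  \|s_i-d_j\|_2\le r_i\,n^{-1/k}.
\]
With $M(G)$ the size of a maximum matching in $G$, put
\[
  \mu_n(\R):=\E\big[M(G_n(\R))\big],\qquad
  \OPT_n(b):=\max_{\R\ge0,\ \sum_i r_i=nb}\mu_n(\R),\qquad
  U_n(b):=\mu_n(b\ones),
\]
where $\ones=(1,\dots,1)$. The maximum exists because $\mu_n$ is continuous (Section~\ref{sec:crossing}). Let $\kappa_k$ be the volume of the unit ball in $\mathbb{R}^k$, and define
\[
  V(\R):=\kappa_k\sum_{i=1}^n r_i^k,
  \qquad
  F(\lambda):=1+\sqrt\lambda+\lambda.
\]
Up to boundary effects, $V(\R)$ is the expected number of edges.

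\subsection{Main results}\label{sec:results}

We write $\mathbf{x}\succeq\mathbf{y}$ for majorization: the two vectors have the same sum, and for every $j$ the $j$ largest entries of $\mathbf{x}$ sum to at least as much as the $j$ largest entries of $\mathbf{y}$.

\begin{theorem}[Reversal; {\cite[Theorem~1]{AY26}}]\label{thm:reversal}
Let $k\ge2$ and $0<a\le L<\infty$. Consider allocations $\R_n=(r_{n,i})_i$ and $\Q_n=(q_{n,i})_i$ in $[0,L]^n$ with $\R_n\succeq\Q_n$ and
\begin{equation}\label{eq:separation}
  \limsup_{n\to\infty}\frac{\#\{i:r_{n,i}>0\}}{n}
  <\liminf_{n\to\infty}\frac{\#\{i:q_{n,i}\ge a\}}{n}.
\end{equation}
There are constants $0<t_{\mathrm s}<t_\ell<\infty$ and $n_0$ such that every $n\ge n_0$ satisfies
\[
  \mu_n(t\R_n)>\mu_n(t\Q_n)\quad\text{for }0<t\le t_{\mathrm s},
  \qquad
  \mu_n(t\R_n)<\mu_n(t\Q_n)\quad\text{for }t\ge t_\ell.
\]
\end{theorem}

\begin{remark}[Thresholds and crossing]
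The statement in~\cite{AY26} allows $n_0$ to depend on $t$; removing this dependence takes no extra work. That paper also notes that the two expected matching sizes cross, and gives explicit ranges of $t$. We recover the crossing in Section~\ref{sec:crossing} and the explicit ranges in Appendix~\ref{app:thresholds}.
\end{remark}

For the second theorem, let
\[
  g_k(r):=1-e^{-\kappa_kr^k},\qquad C_k:=\sup_{r>0}\frac{g_k(r)}{r}.
\]
We have $C_1=\kappa_1=2$. For $k\ge2$, the supremum is attained at a single radius $r_\star$ (Section~\ref{sec:upper}). For $0\le b\le r_\star$, the \emph{activation allocation} $\A_n(b)$ gives radius $r_\star$ to $\lfloor nb/r_\star\rfloor$ supply nodes. Any remainder of the budget $nb$ goes to one more node, and all other radii are zero.

\begin{theorem}[Optimal allocation; {\cite[Theorem~2]{AY26}}]\label{thm:optimal}
Suppose $b_n\to0$ and $nb_n\to\infty$. In every dimension $k\ge1$,
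\[
  \frac{\OPT_n(b_n)}{nb_n}\to C_k,\qquad
  \frac{U_n(b_n)}{nb_n^k}\to\kappa_k,\qquad
  \frac{U_n(b_n)}{\OPT_n(b_n)}\to\mathbf{1}_{\{k=1\}}.
\]
If $k\ge2$, then also $\mu_n(\A_n(b_n))/(nb_n)\to C_k$.
\end{theorem}

\paragraph{Discussion and comparison to~\cite{AY26}.}
We keep the plan of~\cite{AY26}: compare volumes at small budgets, compare supports at large budgets, and bound the optimum by counting non-isolated supply nodes. The simplification lies in the estimates that carry out this plan.

Their proof of Theorem~\ref{thm:reversal} has three ingredients. A sparse estimate deletes conflicting edges, counts the conflicts on each side, and evaluates a boundary integral. A dense estimate partitions the cube into a grid and controls the imbalance in each cell. A power-sum inequality bounds Taylor remainders on separate blocks of coordinates. Here, \eqref{eq:informal} replaces both matching estimates, and one tangent line replaces the remainder analysis. For Theorem~\ref{thm:optimal} our argument is closer to theirs, but it reuses the degree weights in place of a third matching construction.

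Beyond elementary probability and convexity, we use only K\H{o}nig's theorem~\cite{Kon31}: every finite bipartite graph $G$ has a set of $M(G)$ vertices that meets all its edges.

\section{Proof of the reversal theorem}\label{sec:reversal}

Both comparisons use the following form of~\eqref{eq:informal}. The proofs of all lemmas are in the appendices.

\begin{lemma}[Matching estimate]\label{lem:matching}
For $k\ge1$ and $\R\in[0,\rho]^n$,
\[
  \frac{1-2k\rho n^{-1/k}}{F(\kappa_k\rho^k)}\,V(\R)\le\mu_n(\R)\le V(\R).
\]
\end{lemma}

Fix $\beta<\alpha$ strictly between the two sides of~\eqref{eq:separation}, so that $0<\beta<\alpha<1$. Throughout this section, $n$ is large enough that $\R_n$ has at most $\beta n$ positive entries and $\Q_n$ has at least $\alpha n$ entries of size at least $a$.

\subsection{Concentration is better at small budgets}\label{sec:small}

\begin{lemma}[Volume gap]\label{lem:gap}
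Let $k\ge2$, and let $\mathbf{x}\succeq\mathbf{y}$ lie in $[0,\infty)^n$. If $\mathbf{x}$ has at most $\beta n$ positive entries and $\mathbf{y}$ has at least $\alpha n$ entries of size at least $a>0$, then
\[
  \sum_i x_i^k-\sum_i y_i^k\ge(k-1)(\alpha-\beta)a^kn.
\]
\end{lemma}

Put $\varepsilon:=(k-1)(\alpha-\beta)(a/L)^k$. Since $0<\sum_iq_{n,i}^k\le nL^k$, Lemma~\ref{lem:gap} shows that $V(t\R_n)\ge(1+\varepsilon)V(t\Q_n)>0$ for all $t>0$.

As $F(\lambda)\to1$ when $\lambda\to0$, we can fix $\rho>0$ with $F(\kappa_k\rho^k)<1+\varepsilon$. Let $t_{\mathrm s}:=\rho/L$. For $0<t\le t_{\mathrm s}$, Lemma~\ref{lem:matching} gives
\[
  \mu_n(t\R_n)
  \ge(1-2k\rho n^{-1/k})\,\frac{1+\varepsilon}{F(\kappa_k\rho^k)}\,V(t\Q_n)
  >V(t\Q_n)\ge\mu_n(t\Q_n).
\]
The strict inequality holds once $n$ exceeds a constant that does not depend on $t$.

\subsection{Uniformity is better at large budgets}\label{sec:large}

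As $\lambda/F(\lambda)\to1$ when $\lambda\to\infty$, we can fix $h>at_{\mathrm s}$ such that $\lambda:=\kappa_kh^k$ satisfies $\alpha\lambda/F(\lambda)>\beta$. Let $t_\ell:=h/a$ and $t\ge t_\ell$.

The graph $G_n(t\Q_n)$ contains the subgraph of $G_n(h\ones)$ induced by the supply set $I=\{i:q_{n,i}\ge a\}$ and all demand nodes. By symmetry, the expected maximum matching size of this subgraph does not change if we replace $I$ by an independent, uniformly random set of the same size. Such a set retains each edge of a maximum matching of $G_n(h\ones)$ with probability $|I|/n\ge\alpha$. Together with Lemma~\ref{lem:matching}, this gives
\[
  \mu_n(t\Q_n)\ge\alpha\,\mu_n(h\ones)
  \ge(1-2khn^{-1/k})\,\frac{\alpha\lambda}{F(\lambda)}\,n
  >\beta n\ge\mu_n(t\R_n).
\]
Again the strict inequality holds once $n$ exceeds a constant that does not depend on $t$. The last inequality holds because a node of radius zero almost surely has no edges. Theorem~\ref{thm:reversal} follows.\qed

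\subsection{The crossing}\label{sec:crossing}

Fix $n$ and $\R$. Almost surely, no distance $\|s_i-d_j\|_2$ equals $r_in^{-1/k}$, and then all allocations sufficiently near $\R$ give the same graph. By bounded convergence, $\mu_n$ is continuous. For each $n\ge n_0$, the difference $\mu_n(t\R_n)-\mu_n(t\Q_n)$ is positive at $t_{\mathrm s}$ and negative at $t_\ell$, so it vanishes at some $t_n\in(t_{\mathrm s},t_\ell)$.

\section{Proof of the optimal allocation theorem}\label{sec:optimal}

When $V(\R)$ is small compared with $n$, supply nodes rarely compete, and almost every one with a neighbor can be matched. The next lemma quantifies this. We apply it with $k\ge2$ in Sections~\ref{sec:upper} and~\ref{sec:activation}, and treat $k=1$ in Section~\ref{sec:uniform}.

\begin{lemma}[Non-isolated supply]\label{lem:nonisolated}
For $k\ge1$ and $\R\in[0,\rho]^n$,
\[
  \Big(1-\frac{V(\R)}{n}-2k\rho n^{-1/k}\Big)\sum_i g_k(r_i)
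  \le\mu_n(\R)\le\sum_i g_k(r_i)+1.
\]
\end{lemma}

\subsection{An upper bound on the optimum}\label{sec:upper}

For $k\ge2$, the positive function $g_k(r)/r$ tends to zero at both ends of $(0,\infty)$, so it has a maximizer. At any critical point, $z=\kappa_kr^k$ solves $e^z=1+kz$. By strict convexity this equation has at most one root besides $z=0$, so the maximizer $r_\star$ is unique.

The upper bound in Lemma~\ref{lem:nonisolated} does not involve $\rho$, so it applies to every allocation. Since $g_k(r)\le C_kr$,
\begin{equation}\label{eq:opt-upper}
  \OPT_n(b_n)\le C_knb_n+1.
\end{equation}

\subsection{The activation allocation}\label{sec:activation}

All radii in $\A_n(b_n)$ are at most $r_\star$, so $V(\A_n(b_n))/n\le\kappa_kr_\star^{k-1}b_n\to0$. Lemma~\ref{lem:nonisolated} with $\rho=r_\star$, and the assumption $nb_n\to\infty$, give
\[
  \OPT_n(b_n)\ge\mu_n(\A_n(b_n))
  \ge(1-o(1))\Big\lfloor\frac{nb_n}{r_\star}\Big\rfloor g_k(r_\star)
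  =(1-o(1))\,C_knb_n.
\]
In view of~\eqref{eq:opt-upper}, both $\OPT_n(b_n)$ and $\mu_n(\A_n(b_n))$ are asymptotic to $C_knb_n$.

\subsection{The uniform allocation}\label{sec:uniform}

For every $k\ge1$, Lemma~\ref{lem:matching} with $\rho=b_n\to0$ gives $U_n(b_n)\sim V(b_n\ones)=\kappa_knb_n^k$. If $k=1$, every feasible allocation has $V(\R)=2nb_n$. Hence $U_n(b_n)\le\OPT_n(b_n)\le2nb_n$, and $\OPT_n(b_n)\sim C_1nb_n$ as well. In all dimensions, therefore,
\[
  \frac{U_n(b_n)}{\OPT_n(b_n)}\sim\frac{\kappa_k}{C_k}\,b_n^{k-1}\to\mathbf{1}_{\{k=1\}}.
\]
Theorem~\ref{thm:optimal} follows.\qed

\appendix

\section{Supplemental proofs for the reversal theorem}

\subsection{Proof of Lemma~\ref{lem:matching}}\label{app:matching}

Write $G=G_n(\R)$, let $N$ be its number of edges, and put $\lambda=\kappa_k\rho^k$. Let $v_i$ be the volume of the part of the cube within distance $r_in^{-1/k}$ of $s_i$. The whole ball lies in the cube unless $s_i$ is within $\rho n^{-1/k}$ of one of the $2k$ faces. Thus
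\begin{equation}\label{eq:ball}
  nv_i\le\kappa_kr_i^k,\quad\text{with equality with probability at least }1-2k\rho n^{-1/k}.
\end{equation}
It follows that $\E N=\sum_i\E[nv_i]$ lies between $(1-2k\rho n^{-1/k})V(\R)$ and $V(\R)$. Since $M(G)\le N$, it remains to prove $\mu_n(\R)\ge\E N/F(\lambda)$.

As in~\cite{GL17}, give each edge $ij$ the weight $1/\max\{\deg i,\deg j\}$. The edges at any one vertex have total weight at most $1$, and by K\H{o}nig's theorem some $M(G)$ vertices meet every edge. Hence
\begin{equation}\label{eq:weights}
  M(G)\ge\sum_{\text{edges }ij}\frac{1}{\max\{\deg i,\deg j\}}.
\end{equation}

Now condition on locations $s_i,d_j$ for which $ij$ is an edge, and write $\deg i=1+X$ and $\deg j=1+Y$. Each of $X$ and $Y$ is a sum of $n-1$ independent indicators. Each indicator records whether a uniform point falls in a fixed ball of volume at most $\lambda/n$. So $\Var X\le\E X\le\lambda$, which gives
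\[
  \E(X-\E X)_+=\tfrac12\,\E|X-\E X|\le\tfrac12\sqrt\lambda,
\]
and the same holds for $Y$. Since
\[
  \max\{X,Y\}\le\lambda+(X-\E X)_++(Y-\E Y)_+,
\]
the conditional mean of $\max\{\deg i,\deg j\}$ is at most $1+\lambda+\sqrt\lambda=F(\lambda)$. By Jensen's inequality, the conditional mean of the weight of $ij$ is at least $1/F(\lambda)$. Taking expectations in~\eqref{eq:weights} yields $\mu_n(\R)\ge\E N/F(\lambda)$.\qed

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Write $z^k=\varphi(z)+\psi(z)$, where $\varphi$ equals $z^k$ on $[a,\infty)$ and equals the tangent line to $z^k$ at $a$ on $[0,a]$. Then $\varphi$ is convex and differentiable. With both vectors sorted in decreasing order, summation by parts gives the classical majorization inequality
\[
  \sum_i\big(\varphi(x_i)-\varphi(y_i)\big)
  \ge\sum_i\varphi'(y_i)(x_i-y_i)
  =\sum_{j<n}\big(\varphi'(y_j)-\varphi'(y_{j+1})\big)\sum_{i\le j}(x_i-y_i)\ge0.
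\]
The function $\psi$ decreases from $\psi(0)=(k-1)a^k$ to $\psi(a)=0$, and vanishes beyond $a$. At least $(1-\beta)n$ entries of $\mathbf{x}$ are zero, and at most $(1-\alpha)n$ entries of $\mathbf{y}$ are below $a$. Therefore
\[
  \sum_i x_i^k-\sum_i y_i^k
  \ge\sum_i\psi(x_i)-\sum_i\psi(y_i)
  \ge(1-\beta)n\psi(0)-(1-\alpha)n\psi(0),
\]
which is the claim.\qed

\subsection{Explicit thresholds}\label{app:thresholds}

Neither theorem depends on this subsection. Set $\delta=\alpha-\beta$ and $A_k=a^k(\alpha^k/\beta^{k-1}-\alpha)$. We check that, for fixed $t>0$ and all large $n$, concentration is better if
\begin{equation}\label{eq:small-range}
  t^k<\frac{2A_k}{\kappa_k\beta(1+\beta)L^{2k}},
\end{equation}
and uniformity is better if
\begin{equation}\label{eq:large-range}
  (ta)^k\ge\frac{\alpha^2}{\kappa_k\delta^2}.
\end{equation}
The range~\eqref{eq:small-range} is the one in~\cite{AY26}. Their large-budget range requires $(ta)^k>k^{k/2}\alpha/(2\delta^2)$. This implies~\eqref{eq:large-range}, because the unit ball contains a cube of side $2/\sqrt k$ and so $\kappa_k\ge2^kk^{-k/2}$.

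\paragraph{Large budgets.}
Let $\lambda=\kappa_k(ta)^k$ and $u=\lambda^{-1/2}$. Condition~\eqref{eq:large-range} says that $u\le\delta/\alpha$. Then $\lambda/F(\lambda)=1/(1+u+u^2)>1-u\ge\beta/\alpha$, so the argument of Section~\ref{sec:large} applies with $h=ta$.

\paragraph{Small budgets.}
In Appendix~\ref{app:gap}, move the point of tangency from $a$ to $c=\alpha a/\beta$. The new $\psi$ is nonnegative and nonincreasing, with $\psi(0)=(k-1)c^k$ and $\psi(0)-\psi(a)=kc^{k-1}a-a^k$. The same count gives
\[
  \frac{V(t\R_n)-V(t\Q_n)}{\kappa_kt^kn}
  \ge(1-\beta)\psi(0)-\alpha\psi(a)-(1-\alpha)\psi(0)
  =\beta c^k-\alpha a^k=A_k.
\]
Next, follow Appendix~\ref{app:matching} for $t\R_n$ with $\lambda=\kappa_k(tL)^k$. At most $\beta n$ radii are positive, so $\E Y\le\beta\lambda$ and $\E N\le\beta\lambda n$. Because $X$ and $Y$ are nonnegative integers, the weight $1/(1+\max\{X,Y\})$ is at least $1-(X+Y)/2$. Hence~\eqref{eq:weights} gives
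\[
  \mu_n(t\R_n)\ge\Big(1-\frac{(1+\beta)\lambda}{2}\Big)\E N
  \ge V(t\R_n)-\frac{\beta(1+\beta)\lambda^2}{2}\,n-o(n).
\]
Under~\eqref{eq:small-range} we have $\beta(1+\beta)\lambda^2/2<\kappa_kt^kA_k$, so the right-hand side exceeds $V(t\Q_n)\ge\mu_n(t\Q_n)$ for all large $n$.

\section{Supplemental proof for the optimal allocation theorem}

\subsection{Proof of Lemma~\ref{lem:nonisolated}}

Given $s_i$, supply $i$ is isolated with probability $(1-v_i)^n$, where $v_i$ is as in~\eqref{eq:ball}. For $v\in[0,1]$ we have the classical bounds (see~\cite[Section~12.2]{WW27})
\[
  e^{-nv}\ge(1-v)^n\ge e^{-nv}(1-v^2)^n\ge e^{-nv}(1-nv^2)\ge e^{-nv}-\frac1n.
\]
The four steps use $1-v\le e^{-v}$, then $1+v\le e^v$, then Bernoulli's inequality, and finally $z^2e^{-z}\le1$ at $z=nv$. Combining these bounds with~\eqref{eq:ball} gives
\begin{equation}\label{eq:nonisolated}
  (1-2k\rho n^{-1/k})\,g_k(r_i)\le\Prob(\deg i>0)\le g_k(r_i)+\frac1n.
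\end{equation}
Only non-isolated nodes can be matched, so summing over $i$ proves the upper bound.

For the lower bound, we may assume $V(\R)\le n$, since otherwise it is trivial. Condition on $s_i$ and all demand locations, and suppose $\deg i>0$. An edge $ij$ has weight exactly $1/\deg i$ unless another supply node reaches $j$. By a union bound, that event has conditional probability at most $V(\R)/n$. The edges at $i$ therefore have total conditional expected weight at least $1-V(\R)/n$, and~\eqref{eq:weights} gives
\[
  \mu_n(\R)\ge\Big(1-\frac{V(\R)}{n}\Big)\sum_i\Prob(\deg i>0).
\]
The claim follows from~\eqref{eq:nonisolated} and the inequality $(1-x)(1-y)\ge1-x-y$ for $x,y\ge0$.\qed

\end{document}
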